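\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{\bf Learning individualized treatment rules from interval-censored multistate processes without a model for the disease or the visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transient health states such as tumor response are seen only at clinic visits, and the timing of a visit usually depends on earlier findings. Current analyses of such data rely on a Markov-type model for the disease or on a model for the visits. We show that neither is needed. The disease may follow any law with a bounded number of transitions, and visits and dropout may depend on the observed history in an arbitrary, unknown way. We construct treatment rules, together with finite-sample confidence intervals that hold simultaneously over rules and patient preferences. The rules are uniformly consistent whenever a method that knows the visit process can be. If the mean utility is a Lipschitz function of the law of the observed data, which we show does not require the usual positivity condition, their regret is of order $\sqrt{(V+N)/n}$ up to logarithmic factors. Here $V$ is the Vapnik--Chervonenkis dimension of the class of rules and $N$ is the number of state sequences that one patient's visits can reveal. A lower bound shows that this rate is minimax up to logarithmic factors, and that $N$ is the price of not knowing the visit process.
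\end{abstract}

\section{Introduction}

The benefit of a treatment for a chronic disease is often best described by the time that a patient spends in each of several health states, weighted by the patient's preferences. \citet{B23} showed how to learn individualized treatment rules (ITRs) for such utilities from a randomized trial, building on outcome weighted learning \citep{Z12}. That method places no Markov assumption on the multistate process. It does require exact transition times up to independent right censoring, and the extension to interval censoring was left open. The extension matters because response and progression are established by scans. A scan shows only the current state, and its result affects when the next scan takes place and whether the patient returns at all.

Three approaches to such data are available. The first uses the likelihood, which does not involve the visit process if each visit time depends only on earlier observations \citep{G91}. For multistate processes this approach has been developed under Markov or related models \citep{KL85,Gu24,GP24}. The second leaves the disease unrestricted but takes the visits to be independent of it \citep{GG99,DS06}. The third weights each observation by the inverse of a fitted visit intensity, possibly with augmentation \citep{L04,Gao26}. It needs the intensity to be positive at all times of interest after every history, which fails if there is a minimum gap between scans. It also needs good estimates of functions of the history, as do the robust estimators of \citet{M26} for coarsened multistate processes.

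There is reason to expect that some such model is unavoidable. A history of $K$ visits contains $K$ continuous variables, and it affects both the current state and the chance of observing that state. When missingness depends arbitrarily on even one continuous covariate, a mean cannot in general be estimated with uniform consistency \citep{RR97}.

In this article we show that this obstacle does not arise for multistate processes with a bounded number of transitions. We give one procedure that is valid for every ignorable visit process and never estimates that process. Its error is what one would obtain if the law of the observed data could be estimated in total variation at nearly the parametric rate (Theorem 1). It therefore succeeds for exactly those visit processes for which success is possible when the process is known (Theorem 2). We give an explicit condition for a nearly root-$n$ rate that allows minimum gaps, maximum gaps and history-dependent dropout (Theorem 3), and we determine the minimax regret up to logarithmic factors (Theorem 4). We know of no earlier rate of convergence in this setting, even for the mean time in a state in a single treatment arm.

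Several ingredients have precedents. Describing the error by a modulus of continuity is due to \citet{DL91}. Closest in spirit is the work of \citet{HW21}, who correct a plug-in estimator with weighted residuals, with no smoothness condition on the ideal weights. They treat a single regression function in a Donsker class and a functional with a known representation in terms of it. Here the design is adaptive within each patient, and the way in which the target is identified depends on the unknown visit process. Our recursion builds on exponentiated gradient estimation of mixtures \citep{H97} and on the comparison sets of \citet{Y85}. Our lower bound uses moment matching \citep{LNS99}, which \citet{Ze24} applied to discrete confounders.

\section{Methodology}

\subsection{Notation and data}

Let $\{X(t):t\in[0,\tau]\}$ be a right-continuous process with states $1,\ldots,S$ and $X(0)=1$. Let $Z$ denote baseline covariates, $A\in\{-1,1\}$ the treatment, and $X^*(a)$ the potential process under treatment $a$. A patient is assessed at times $0<U_1<U_2<\cdots\le\tau$, of which there are at most $K$. The history after $j$ visits is $O_j=(U_1,X(U_1),\ldots,U_j,X(U_j))$, and the \emph{record} $O$ is the history after the last visit. We observe $(Z,A,O)$ for independent patients. We condition on the treatment assignments and use $2n$ patients from each arm, with $n\ge3$. Our assumptions are as follows.
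\begin{itemize}
\item[A1.] Randomization: $X=X^*(A)$, and $(Z,X^*(1),X^*(-1))$ has the same law for all patients in both arms.
\item[A2.] Bounded number of transitions: the paths belong to a known measurable set $\mathcal X$ of paths with at most $J\ge1$ jumps.
\item[A3.] Ignorable visits: the time $U_{j+1}$, or the decision that there is no further visit, is a measurable function of $(A,O_j,\xi)$. Here $\xi$ is a random element that has the same law for all patients and is independent of $(Z,X^*(1),X^*(-1))$.
\end{itemize}
Assumption A3 says that the law of the next visit time, given the history, the covariates and the whole path, depends only on the arm and the history. We call these conditional laws the \emph{visit scheme}. The scheme is unknown. It may have atoms, and it need not be continuous in the history.

For fixed $(A,\xi)$ the record is a function of the path. Let $N$ be a known bound on the number of values of this function on $\mathcal X$. Given $(A,\xi)$, the sequence of observed states determines the record, so one may always take
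\[
N=\sum_{l=0}^J\binom Kl(S-1)^l .
\]
In the illness--death model, with transitions $1\to2$, $1\to3$ and $2\to3$, one may take $N=\binom{K+2}{2}$.

A preference vector $w\in[0,1]^S$ defines the utility $\Psi_w(x)=\int_0^\tau w_{x(t)}\,\mathrm dt$. An ITR $d$ maps covariates to $\{-1,1\}$. Its value, and its regret relative to a class $\mathcal D$, are
\[
\mathcal V_w(d)=E\,\Psi_w\{X^*(d(Z))\},\qquad \Reg_w(d)=\sup_{d'\in\mathcal D}\mathcal V_w(d')-\mathcal V_w(d).
\]
The class $\mathcal D$ has Vapnik--Chervonenkis dimension $V\ge1$ and satisfies the usual measurability conditions. Preferences range over a set $\mathcal W$ with $M$ elements. We write $Ff=\int f\,\mathrm dF$, $\TV$ for total variation distance, and $a\vee b=\max(a,b)$. The letters $c$ and $C$ denote positive universal constants when they are not otherwise defined.

\subsection{A recursion for the mean of a partially observed variable}

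The basic step estimates the mean of a function $\psi:\mathcal Y\to[0,1]$ on a finite set $\mathcal Y$. Each patient supplies a \emph{chain} of nonempty sets $\mathcal Y=C_0\supseteq C_1\supseteq\cdots\supseteq C_K$. At step $j$ the chain specifies a partition of $C_{j-1}$ and selects one of its cells as $C_j$. One should think of $C_j$ as the set of paths compatible with the first $j$ visits.

Fix $B\ge1$ and an integer $m\ge2$, and put
\[
\eta=2^{1-m},\qquad \kappa=320m,\qquad \lambda=\eta/(32\kappa m).
\]
We maintain two distributions on $\mathcal Y$, an optimistic one $G^+$ and a pessimistic one $G^-$. Both are uniform at the start. Patients are processed in turn, as follows.

Call step $j$ \emph{active} if $G^+(C_{j-1})>\eta$ and $G^-(C_{j-1})>\eta$. For an active step, let $E_j$ be the union of the cells $C$ of its partition for which $G^+(C\mid C_{j-1})>G^-(C\mid C_{j-1})$. For other steps let $E_j=\emptyset$. Define the residual functions
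\[
r_j^\pm=I_{E_j}-G^\pm(E_j\mid C_{j-1})I_{C_{j-1}},
\]
where $I_C$ is the indicator of $C$, and let $\hat r_j^\pm$ be the constant value of $r^\pm_j$ on $C_j$. The patient contributes two corrected estimates,
\begin{equation}\label{Gamma}
\Gamma^\pm=G^\pm\psi+B\sum_j\hat r_j^\pm .
\end{equation}
For $k=0,\ldots,m-1$, let $\sigma_k^\pm$ be the first $j$ with $G^\pm(C_j)\le2^{-k}$, or $K$ if there is none. Put
\[
\tilde G_k^\pm=G^\pm(C_{\sigma_k^\pm})\vee\eta,\qquad
\ell^\pm=\sum_{k=0}^{m-1}\frac{I_{C_{\sigma_k^\pm}}}{\tilde G_k^\pm},\qquad
\gamma^\pm=\sum_j\frac{r_j^\pm}{G^\pm(C_{j-1})}.
\]
The distributions used for the next patient are
\begin{equation}\label{update}
G^\pm_{\rm new}(y)\propto G^\pm(y)\exp\{\lambda g^\pm(y)\},\qquad g^\pm=\pm(\psi/B-\gamma^\pm)+\kappa\ell^\pm .
\end{equation}
The output is the pair of averages $\bar\Gamma^\pm$ of \eqref{Gamma} over $n$ patients.

The term $\ell^\pm$ is a truncated likelihood gradient, and it draws both distributions toward the truth. The other term moves $G^+$ so as to raise its corrected estimate and $G^-$ so as to lower it. For this reason the two averages nearly bracket the true mean. The sets $E_j$ are chosen so that the corrections remove any disagreement between $G^+$ and $G^-$ that the visits can detect, which keeps the bracket short.

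\subsection{Estimation of the value function and of the optimal ITR}

Fix $\delta\in(0,1)$ and define
\[
b_n=\log(nKSM/\delta),\qquad \epsilon_n=(\log n)^2\sqrt{\frac{(NJ+V)b_n}{n}} .
\]
The first $n$ patients in each arm form a pilot sample, used only for discretization. Let $\mathcal T_a$ consist of the pilot visit times in arm $a$ and the multiples of $\tau/n$ in $[0,\tau]$. Group the paths $x\in\mathcal X$ by their values on $\mathcal T_a$, and choose one representative $\bar x\in\mathcal X$ from each group. Let $\mathcal Y_a$ consist of these representatives and one extra point $\partial$. Similarly, group the rules $d\in\mathcal D$ by their values on the pilot covariates of arm 1, and let $\mathcal D_n$ contain one representative $\bar d$ from each group.

For $d\in\mathcal D_n$, each of the remaining $n$ patients in arm $a$ gives a chain in $\mathcal Y_a$. Its first step separates $\partial$ from the paths, and selects $\{\partial\}$ if $d(Z)\ne a$. If $d(Z)=a$, each visit then partitions the current set by the state at the visit time and selects the cell of the observed state. The chain stops before any visit at which this cell would be empty. All chains are padded with trivial steps to length $K+1$.

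Take $\psi=\Psi_w/\tau$ on paths and $\psi(\partial)=0$, and let $m$ be the least integer with $2^{1-m}\le\{Jb_n/(Nn)\}^{1/2}$. Run the recursion for each $B\in\{1,2,4,\ldots\}$ with $B\le8\sqrt n$, and set
\[
\mathcal I_w(d)=\tau\sum_{a=\pm1}\ \bigcap_B\left[\bar\Gamma^-_{a,d,w,B}-c_0B\epsilon_n,\ \bar\Gamma^+_{a,d,w,B}+c_0B\epsilon_n\right].
\]
Intervals are added endpoint by endpoint, and $c_0$ is a universal constant fixed in Appendix A.1. If $\epsilon_n\ge1$ or an intersection is empty, we report $[0,\tau]$. For general $d\in\mathcal D$ put $\mathcal I_w(d)=\mathcal I_w(\bar d)$. The estimated ITR $\hat d_{n,w}$ maximizes the lower endpoint of $\mathcal I_w(d)$ over $\mathcal D_n$. Given the representatives, the computation takes polynomial time for fixed $J$ and $V$.

\section{Theoretical Properties}

How much can be learned depends on the scheme. Let $P_{a,F}$ be the law of the record in arm $a$ when the path has law $F$, and define
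\[
\omega_{a,w}(\epsilon)=\sup\{F\Psi_w-F'\Psi_w:\TV(P_{a,F},P_{a,F'})\le\epsilon\},\qquad \omega_w=\omega_{1,w}+\omega_{-1,w},
\]
where $F$ and $F'$ range over all laws on $\mathcal X$. These moduli are nondecreasing, and mixing pairs of laws shows that they are concave. The first theorem states that the procedure adapts to them.

\begin{theorem}
Suppose that A1--A3 hold. With probability at least $1-\delta$, for all $d\in\mathcal D$ and $w\in\mathcal W$, the interval $\mathcal I_w(d)$ contains $\mathcal V_w(d)$ and has length at most $C\{\omega_w(\epsilon_n)+\tau\epsilon_n\}$. On the same event,
\[
\Reg_w(\hat d_{n,w})\le C\{\omega_w(\epsilon_n)+\tau\epsilon_n\},\qquad w\in\mathcal W .
\]
\end{theorem}

The proof is in Appendix A.1. Coverage holds even when the value is not identified. Because it is simultaneous, it applies to the value of the estimated rule, with no assumption that the optimal rule is unique. Since $M$ enters through its logarithm, a grid of mesh $1/n$ extends the result to all $w\in[0,1]^S$ at an additional error of order $\tau/n$.

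The next theorem is a converse for each individual scheme.

\begin{theorem}
Fix a visit scheme and a preference $w$. Every estimated rule $\tilde d$, including one that uses the scheme, satisfies
\[
\sup E\,\Reg_w(\tilde d)\ge\omega_w\{1/(4n)\}/16,
\]
where the supremum is over the laws of $(Z,X^*(1),X^*(-1))$ that satisfy A2. Hence the maximum expected regret can tend to zero if and only if $\omega_w(\epsilon)\to0$ as $\epsilon\to0$. In that case it does so for $\hat d_{n,w}$ with $\delta=1/n$.
\end{theorem}

The proof is in Appendix A.2. We next bound the modulus. Let $\mathcal S_0$ be the set of nonabsorbing states. Suppose that in arm $a$, after any history $o$ with states in $\mathcal S_0$, the next visit time has a subdensity $q(t\mid o)$. The missing mass is the probability of no further visit, and $q=0$ after $K$ visits. Starting from $\nu_o=0$ for histories of length $K$, define
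\begin{equation}\label{nu}
\nu_o(t)=q(t\mid o)+\int_0^tq(u\mid o)\min_{s\in\mathcal S_0}\nu_{(o,u,s)}(t)\,\mathrm du ,
\end{equation}
and let $\nu$ be this function for the empty history. Thus $\nu(t)$ is the rate of visits at time $t$ that the scheme guarantees whatever nonabsorbing states are found on the way.

\begin{theorem}
In this setting, if $w$ vanishes on the absorbing states, then for every $\nu_*>0$
\[
\omega_{a,w}(\epsilon)\le\frac{K\epsilon}{\nu_*}+\int_0^\tau\left\{1-\frac{\nu(t)}{\nu_*}\right\}_+\mathrm dt .
\]
In particular, if $\nu\ge\nu_*$ in both arms, the regret and the interval lengths in Theorem 1 are at most $C(K/\nu_*+\tau)\epsilon_n$.
\end{theorem}

The proof is in Appendix A.3. For an example, let $0<t_1<t_2$ with $Kt_2>\tau$, and let $q_0>0$. Suppose that the first visit has density at least $q_0$ on $(0,t_2]$. Suppose also that, after any history of fewer than $K$ visits with states in $\mathcal S_0$, the gap to the next visit has density at least $q_0$ on $[t_1,t_2]$, as far as the horizon allows. By \eqref{nu},
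\[
\nu\ge\sum_{j=0}^{K-1}q_0^{j+1}\,I_{(0,t_2]}*I_{[t_1,t_2]}^{*j}\quad\text{on }(0,\tau],
\]
where $*$ denotes convolution. The term $j\ge1$ is continuous and positive on $(jt_1,(j+1)t_2)$, so $\nu$ is bounded away from zero. The rest of the scheme is arbitrary. The visit intensity may vanish for weeks after each scan, and dropout may depend on the entire history.

The last theorem shows that the dependence on $n$, $V$ and $N$ cannot be improved beyond logarithmic factors. It concerns the duration of response in the illness--death model, that is, $w=(0,1,0)'$.

\begin{theorem}
Let $3\le N\le n$, and let $\mathcal D$ be any class with $1\le V\le n$. Let $\mathcal M_N$ consist of the illness--death laws and visit schemes that satisfy A1--A3 with this $N$, with $K\le N$, and with $\omega_{a,w}(\epsilon)\le2\tau\epsilon$ for all $\epsilon$ in both arms. Then
\[
\frac{c\,\tau}{(\log n)^4}\sqrt{\frac{V+N}{n}}\ \le\ \inf_{\tilde d}\sup_{\mathcal M_N}E\,\Reg_w(\tilde d)\ \le\ C\tau(\log n)^{5/2}\sqrt{\frac{V+N}{n}} .
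\]
\end{theorem}

The proof is in Appendix A.4. Each scheme used there admits an unbiased estimate of the utility with values in $[0,2\tau]$. If the scheme were known, maximizing the resulting empirical value would give regret of order $\tau\sqrt{V/n}$ \citep{KT18}. The term $N$ is therefore due to ignorance of the scheme. For a confounder with $N$ levels that are common to all patients, the corresponding price is only about $N/n$ \citep{Ze24}. It is larger here because patients with different visit times are classified in different ways.

\section{Discussion}

Treatment rules for preference-weighted time in health states can be learned from interval-censored data at nearly the rate available under complete observation, without modeling either the disease or the visits. The reason is that a history, although high dimensional, carries little information about the path. Once the external randomness in the schedule is fixed, it takes at most $N$ values.

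The results have limits. Assumption A3 excludes visits prompted by an unobserved change of state. It also excludes dependence on $Z$ beyond the history, although the procedure can be applied separately within finitely many strata. The record must include the assessment time at which an absorbing state is first reported. For death, this means that the next appointment is booked in advance; the exact date of death is not used. Finally, our contribution is theoretical. The constants are too conservative for direct use at typical trial sizes, we have not studied numerical tuning, and the logarithmic factors in Theorem 4 do not match. Whether a version of the recursion is semiparametrically efficient is an open question.

\section*{Appendix A: Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

We first analyze the recursion of Section 2.2. A \emph{plan} $\Pi$ is a sequence of successively finer partitions $\Pi_0=\{\mathcal Y\},\Pi_1,\ldots,\Pi_K$ of $\mathcal Y$ with $|\Pi_K|\le N$. A plan and a point $y$ generate a chain, in which $C_j$ is the cell of $\Pi_j$ that contains $y$. Fix a distribution of plans. Let $P_F$ be the law of the chain when $y\sim F$ is independent of $\Pi$, and put
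\[
\Delta(G,G')=\frac12E\sum_{C\in\Pi_K}|G(C)-G'(C)| .
\]

\begin{lemma}
Suppose that the $n$ chains are independent, with a common law within total variation distance $\rho$ of $P_F$. For $\delta'\in(0,1)$ put
\[
e=\kappa m\left\{\frac{32\log|\mathcal Y|}{n\eta}+3\eta N+4\rho+3\sqrt{\frac{\log(1/\delta')}{n}}\right\},\qquad
\beta=\sup_{G,G'}\left\{G\psi-G'\psi-\frac B2\Delta(G,G')\right\}.
\]
With probability at least $1-3\delta'$, the interval $[\bar\Gamma^--Be,\bar\Gamma^++Be]$ contains $F\psi$ and has length at most $2\beta+4Be$.
\end{lemma}

\begin{proof}
In Steps 1--3 we fix one of the two signs and omit it from the superscripts. Write $G_j=G(C_j)$, $L_j=F(C_j)/G_j$ and $\tilde L_k=F(C_{\sigma_k})/\tilde G_k$. The distribution $G$ always has full support, and the active steps form an initial segment of the chain.

\emph{Step 1: bounds for a single chain.} If $y\in C_j$, then $|r_j(y)|\le1-G_j/G_{j-1}\le\log(G_{j-1}/G_j)$. Bounding the last active term by 1 and summing the others gives
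\begin{equation}\label{p1}
\sum_j|\hat r_j|\le1+\log(1/\eta)\le m .
\end{equation}
For an active step $j$, choose $k$ with $2^{-k-1}<G_{j-1}\le2^{-k}$. Then $k\le m-2$, and
\begin{equation}\label{check}
\sigma_k<j,\qquad \tilde G_k\le2G_{j-1},\qquad L_{j-1}\le2\tilde L_k .
\end{equation}
Fix $y$ and $i\ge1$, and let $l\le i$ be the last active step with $y\in C_{l-1}$. For $j<l$ we have $|r_j(y)|/G_{j-1}\le1/G_j-1/G_{j-1}$. Also $|r_l(y)|\le1$, and $r_j(y)=0$ for $l<j\le i$. Applying \eqref{check} to step $l$, we obtain
\begin{equation}\label{p2}
\sum_{j\le i}\frac{|r_j(y)|}{G_{j-1}}\le\frac2{G_{l-1}}\le4\sum_{k:\sigma_k<i}\frac{I_{C_{\sigma_k}}(y)}{\tilde G_k}.
\end{equation}
In particular $|\gamma|\le4\ell$. Since $1\le\ell\le m/\eta$, it follows that $0\le g\le2\kappa\ell$ and $\lambda g\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{second}
\lambda Gg^2\le4\lambda\kappa^2m\sum_k\frac1{\tilde G_k}=\kappa\sum_k\frac{\eta}{8\tilde G_k}.
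\end{equation}

\emph{Step 2: a deterministic inequality.} The update \eqref{update} increases $F\log G$ by $\lambda Fg-\log G\exp(\lambda g)$, which is at least $\lambda(Fg-Gg-\lambda Gg^2)$. The total increase over all patients is at most $\log|\mathcal Y|$. Using $G\gamma=0$, $G\ell\le m$ and \eqref{second},
\begin{equation}\label{gain}
Fg-Gg-\lambda Gg^2\ge\pm\frac{F\psi-\Gamma}{B}\pm\Big(\sum_j\hat r_j-F\gamma\Big)+\kappa\sum_k\Big(\tilde L_k-1-\frac\eta{8\tilde G_k}\Big).
\end{equation}
We replace the last two terms by a bounded quantity. Let $\iota_j$ be the indicator that $L_0,\ldots,L_{j-1}\le8$, and define
\[
W=\sum_j\iota_j\Big(\hat r_j-\frac{Fr_j}{G_{j-1}}\Big),\qquad
Y=\pm W+\kappa\sum_k\Big\{\min(\tilde L_k-1,2)-\frac\eta{8\tilde G_k}\Big\}.
\]
Integrate \eqref{p2} against $F$, with $i$ the last index for which $\iota_i=1$. Together with \eqref{p1}, this gives $|W|\le33m$. Hence $Y$ lies in a fixed interval of length $4\kappa m$.

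Put $\Sigma=\sum_k(\tilde L_k-3)_+$. If all $\tilde L_k\le4$, then $\iota_j=1$ at every active step by \eqref{check}, so $W=\sum_j\hat r_j-F\gamma$. Otherwise $\Sigma>1$, and \eqref{p1} and \eqref{p2} give
\[
\Big|\sum_j\hat r_j-F\gamma-W\Big|\le m+4\sum_k\tilde L_k\le13m+4\Sigma\le\kappa\Sigma .
\]
Since $x-1=\min(x-1,2)+(x-3)_+$, in both cases the right side of \eqref{gain} is at least $\pm(F\psi-\Gamma)/B+Y$. Averaging over patients yields
\begin{equation}\label{det}
\pm\frac{F\psi-\bar\Gamma}{B}+\bar Y\le\frac{\log|\mathcal Y|}{n\lambda}.
\end{equation}

\emph{Step 3: the mean of $Y$.} Fix $G^+$, $G^-$ and the plan. Then the chain is a function of $y$, and we write $E_F$ and $E_G$ for expectations over $y\sim F$ and $y\sim G$. The partitions $\Pi_j$ form a filtration, the $\sigma_k$ are stopping times, and $L_j$ is a martingale under $G$. The possible sets $C_{\sigma_k}$ partition $\mathcal Y$ into at most $N$ cells. Summing over these cells, put
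\[
h_k=\sum_C\big\{\sqrt{F(C)}-\sqrt{G(C)}\big\}^2 .
\]
Let $\tilde G(C)=G(C)\vee\eta$. The inequality $x\min(x-1,2)\ge(\sqrt x-1)^2+x-1$, valid for $x\ge0$, gives
\[
E_F\min(\tilde L_k-1,2)\ge\sum_C\Big\{\sqrt{F(C)}-\sqrt{\tilde G(C)}\Big\}^2-\eta N\ge\frac{h_k}2-2\eta N .
\]
From $F(C)\le2G(C)+2\{\sqrt{F(C)}-\sqrt{G(C)}\}^2$ we get $E_F(\eta/\tilde G_k)\le2\eta N+2h_k$. The $k$th summand in $Y$ therefore has mean at least $h_k/4-3\eta N$.

To bound $E_FW$, write $\sigma=\sigma_{m-1}$ and $h=h_{m-1}=E_G(\sqrt{L_\sigma}-1)^2$. Every active step satisfies $j\le\sigma$. Since $Fr_j/G_{j-1}=L_{j-1}E_F(\hat r_j\mid\Pi_{j-1})$, we have $E_FW=E_FW'$, where
\[
W'=\sum_j\iota_j(1-L_{j-1})\hat r_j .
\]
This variable is determined by time $\sigma$, and $E_GW'=0$ because $E_G(\hat r_j\mid\Pi_{j-1})=0$. Hence $E_FW=E_G\{(L_\sigma-1)W'\}$. By \eqref{p1}, $|W'|\le m\Lambda$, where $\Lambda=\min(7,\max_{j\le\sigma}|L_j-1|)$.

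Write $L_\sigma-1=f_1+f_2$, where $f_1$ is its restriction to $\{L_\sigma\le4\}$ and $f_2\ge0$ is the remainder. Pointwise comparison with $(\sqrt{L_\sigma}-1)^2$ gives $E_Gf_1^2\le9h$ and $E_Gf_2\le3h$. Let $f_i^*=\max_j|E_G(f_i\mid\Pi_j)|$. Doob's inequalities give $E_G(f_1^*)^2\le36h$ and
\[
E_G\min(7,f_2^*)^2=\int_0^72t\,G(f_2^*>t)\,\mathrm dt\le42h .
\]
As $\Lambda\le f_1^*+\min(7,f_2^*)$, we have $(E_G\Lambda^2)^{1/2}\le13\sqrt h$. Consequently
\[
|E_FW|\le m\big(3\sqrt h\cdot13\sqrt h+7\cdot3h\big)=60mh ,
\]
and, since $\kappa=320m$,
\begin{equation}\label{mean}
E_FY\ge20mh-3\kappa m\eta N .
\end{equation}

\emph{Step 4: the gap between the two estimates.} Keep the plan fixed, and let $D=\sum_j(\hat r_j^--\hat r_j^+)$. Then
\[
\Gamma^+-\Gamma^-=G^+\psi-G^-\psi-BD .
\]
By the choice of $E_j$, the term of $D$ for an active step $j$ is the total variation distance between the laws of the next cell under $G^+(\cdot\mid C_{j-1})$ and $G^-(\cdot\mid C_{j-1})$. By \eqref{p1}, $0\le D\le2m$.

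View the cells of the plan as the nodes of a tree. Couple $y^+\sim G^+$ and $y^-\sim G^-$ by using a maximal coupling of their next cells for as long as they occupy the same node. Call a node $C$ bad if $\min\{G^+(C),G^-(C)\}\le\eta$ or $F(C)<G^+(C)/2$. The step out of any other node $C$ is active, and that node is reached jointly with probability at most $G^+(C)\le2F(C)$. The probability of separating before reaching a bad node is thus at most $2E_FD$.

The bad nodes with no bad ancestor are disjoint sets, so there are at most $N$ of them. Those of the first kind are reached jointly with total probability at most $\eta N$. Reaching one of the second kind implies $\min_{j\le\sigma^+}L_j^+<1/2$ for $y^+$. By Doob's inequality this has probability at most $4E_{G^+}(1-L^+_{\sigma^+})_+^2\le16h^+$. The coupling inequality now gives
\begin{equation}\label{couple}
\frac12\sum_{C\in\Pi_K}|G^+(C)-G^-(C)|\le2E_FD+\eta N+16h^+ .
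\end{equation}

\emph{Step 5: conclusion.} Let $\bar h^\pm$ be the average over patients of the expectation of $h^\pm$ over the plan, computed at the current $G^\pm$. Average \eqref{mean} and \eqref{couple} over the plan. Replacing $P_F$ by the actual law of the chain changes the conditional means of $Y$ and $D$ by at most $4\kappa m\rho$ and $2m\rho$. Apply the Azuma--Hoeffding inequality to $Y^+$, $Y^-$ and $D$. By \eqref{det} and the definition of $\beta$, with probability at least $1-3\delta'$,
\[
\pm\frac{F\psi-\bar\Gamma^\pm}{B}+20m\bar h^\pm\le e,\qquad
\bar\Gamma^+-\bar\Gamma^-\le\beta+8B\bar h^++Be .
\]
The first pair of inequalities proves coverage. Their sum shows that the length $x=\bar\Gamma^+-\bar\Gamma^-+2Be$ is at least $40B\bar h^+$. The last inequality then gives $x\le\beta+x/5+3Be$. Since $\beta\ge0$, we conclude that $x\le2\beta+4Be$.
\end{proof}

\subsection{Proof of Theorem 1}

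We may assume $\epsilon_n<1$. Then $N\le n$ and $2\le m\le2+\log_2n$.

\emph{The pilot sample.} We use the $\epsilon$-net theorem \citep{BEHW89}. If a class of events has at most $s$ traces on any $2n$ points and $n\epsilon\ge8$, then with probability at least $1-2s2^{-n\epsilon/2}$, every event in the class that contains none of $n$ independent observations has probability at most $\epsilon$. The events that a record has a visit in a given interval have at most $(2nK+1)^2$ traces. By Sauer's lemma, the events $\{d(Z)\ne d'(Z)\}$ have at most $(2n+1)^{2V}$. Hence, with probability at least $1-\delta/2$:
\begin{itemize}
\item[(i)] in each arm, each open interval between neighboring points of $\mathcal T_a$ contains a visit of a new patient with probability at most $Cb_n/n$;
\item[(ii)] $P\{d(Z)\ne\bar d(Z)\}\le CVb_n/n$ for all $d\in\mathcal D$.
\end{itemize}
Condition on such a pilot sample. We have $|\mathcal T_a|\le3nK$, so $|\mathcal Y_a|\le(3nKS)^J+1$. Also $|\mathcal D_n|\le(n+1)^V$.

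\emph{Discretization error.} The paths $x$ and $\bar x$ can differ only on those intervals in (i) that contain a jump of one of them. There are at most $2J$ such intervals, so $|\Psi_w(x)-\Psi_w(\bar x)|\le2J\tau/n$.

Let $F_a$ be the law of $X^*(a)$. For fixed $\xi$, the record partitions $\mathcal X$ into at most $N$ sets $H$, each with its own visit times. Let $H'$ be the set of all $x\in\mathcal X$ that differ from $\bar x$ at one of the visit times of $H$. If $X\in H\setminus H'$, then $X$ and $\bar X$ produce the same record. The records therefore differ with probability at most
\[
E\sum_HF_a(H\cap H')\le E\sum_H\sqrt{F_a(H)F_a(H')}\le\Big\{N\,E\sum_HF_a(H)F_a(H')\Big\}^{1/2}.
\]
The last expectation is the probability that a patient has a visit at a time when an independent path differs from its representative. By (i) it is at most $2JCb_n/n$. So the records differ with probability at most $\rho=C(NJb_n/n)^{1/2}$.

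\emph{Coverage.} Fix $a$, $d\in\mathcal D_n$, $w$ and $B$. Let $y=\bar X$ if $d(Z)=a$ and $y=\partial$ otherwise, and let $F$ be the law of $y$. The variable $\xi$ induces a plan on $\mathcal Y_a$ with at most $N+1$ cells, and by A3 this plan is independent of $y$. The observed chain equals the chain generated by the plan and $y$, except with probability $\rho$. Lemma 1 therefore applies, with $N+1$ and $K+1$ in place of $N$ and $K$.

Let $\delta'$ be $\delta/6$ divided by the number of choices of $(a,d,w,B)$. Then $\log(1/\delta')\le CVb_n$, and our choice of $m$ gives $e\le C\epsilon_n$. The conclusion of Lemma 1 holds for all these choices with probability at least $1-\delta/2$. For any rule $d'$ with representative $d$, (ii) gives
\[
\Big|\tau F\psi-E\big[I\{d'(Z)=a\}\Psi_w\{X^*(a)\}\big]\Big|\le\tau(2J+CVb_n)/n\le C\tau\epsilon_n .
\]
The expectations for the two arms add up to $\mathcal V_w(d')$. Coverage follows for a sufficiently large universal $c_0$.

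\emph{Length and regret.} Let $G$ and $G'$ be laws on $\mathcal Y_a$, with $\Delta=\Delta(G,G')$. Move their masses at $\partial$ to one fixed path. This changes $G\psi-G'\psi$ by at most $|G(\partial)-G'(\partial)|\le\Delta$. The record is then a function of $\xi$ and of the final cell of the plan, so the two record laws are within total variation distance $\Delta$. Writing $\omega=\omega_{a,w}/\tau$ and using monotonicity and concavity,
\[
G\psi-G'\psi\le\omega(\Delta)+\Delta\le\omega(\epsilon_n)+\{1+\omega(\epsilon_n)/\epsilon_n\}\Delta .
\]
Let $B$ be the least power of two that is at least $2+2\omega(\epsilon_n)/\epsilon_n$. Then $\beta\le\omega(\epsilon_n)$ and $B\le4+4\omega(\epsilon_n)/\epsilon_n\le8\sqrt n$. By Lemma 1, the interval for this $B$ has length at most $C\{\omega(\epsilon_n)+\epsilon_n\}$. Multiplying by $\tau$ and adding the arms proves the bound on the length. Finally, for every $d\in\mathcal D$, the value $\mathcal V_w(\hat d_{n,w})$ is at least the lower endpoint of $\mathcal I_w(d)$. This proves the bound on the regret. \qed

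\subsection{Proof of Theorem 2}

Take an arm $a$ and laws $F,F'$ with $\TV(P_{a,F},P_{a,F'})\le1/(4n)$ and $t=F\Psi_w-F'\Psi_w\ge0$. Let $Z$ be constant, at a point where $\mathcal D$ allows both treatments. Give the other arm the path law $(F+F')/2$, and give arm $a$ either $F$ or $F'$. The two laws of the sample are within total variation distance $1/2$. Under one of them, $\tilde d$ selects the wrong treatment with probability at least $1/4$, at a cost of $t/2$. Taking the supremum over $F,F'$ and $a$ proves the lower bound. The remaining assertions follow from this bound and Theorem 1, since $\epsilon_n\to0$ and the regret is at most $\tau$. \qed

\subsection{Proof of Theorem 3}

By induction, $\int\nu_o\le K$, and $\nu_o$ vanishes up to the last visit time of $o$. Put
\[
\theta_{(o,u,s)}(t)=\min_{s'\in\mathcal S_0}\nu_{(o,u,s')}(t)\big/\nu_{(o,u,s)}(t)\in[0,1],
\]
with value 0 if the denominator is zero or infinite, or if the history contains an absorbing state. Fix a path $x$, and let $f\ge0$ vanish at the times when $x$ is in an absorbing state. We claim that for every history $o$ of length $j$ that is compatible with $x$ and has states in $\mathcal S_0$,
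\[
E\Big\{\sum_{i>j}f(U_i)\prod_{j<l<i}\theta_{O_l}(U_i)\ \Big|\ O_j=o,\ X=x\Big\}=\int_0^\tau f\nu_o .
\]
This is trivial for $j=K$. For $j<K$, the term $i=j+1$ contributes $\int f(t)q(t\mid o)\,\mathrm dt$. For the other terms, condition on $U_{j+1}=u$. If $x(u)\in\mathcal S_0$, apply the claim for $o'=(o,u,x(u))$ to the function $f\theta_{o'}$. This gives the contribution $\int f\min_s\nu_{(o,u,s)}$. If $x(u)$ is absorbing, both the contribution and this integral are zero. Integrating over $u$ and using \eqref{nu} proves the claim.

Now define a function of the record by
\[
T=\sum_i\frac{w_{X(U_i)}}{\nu(U_i)\vee\nu_*}\prod_{1\le l<i}\theta_{O_l}(U_i)\in[0,K/\nu_*].
\]
The claim gives $E(T\mid X=x)=\int w_{x(t)}\min\{1,\nu(t)/\nu_*\}\,\mathrm dt$. Hence $F\Psi_w-P_{a,F}T$ lies between 0 and $\int(1-\nu/\nu_*)_+$ for every $F$. Since $P_{a,F}T-P_{a,F'}T\le(K/\nu_*)\TV(P_{a,F},P_{a,F'})$, the theorem follows. \qed

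\subsection{Proof of Theorem 4}

The upper bound is Theorem 1 with $J=2$, $S=3$, $M=1$ and $\delta=1/n$. For the lower bound, rescale time so that $\tau=2$. It suffices to treat $V$ and $N$ separately.

\emph{The term $V$.} Use a single visit, uniform on $(0,2)$, in both arms. This scheme is allowed in $\mathcal M_N$, because $2I\{X(U_1)=2\}$ is unbiased for the utility. Let $Z$ be uniform on $V$ shattered points. In arm $-1$ the duration of response is $1/2$. In arm 1 it is 1 with probability $1/2\pm t$ and 0 otherwise, with a free sign at each point and $t=\sqrt{V/n}/8$. Changing one sign changes the law of the sample by at most $32nt^2/V=1/2$ in Kullback--Leibler divergence, and hence by at most $1/2$ in total variation. Each wrong sign costs $t/V$. Averaging over the signs, as in Assouad's lemma, gives a maximum expected regret of at least $t/4$.

\emph{The term $N$.} Put $k=\lceil\log_2(8n)\rceil$. If $N<9k$, the preceding bound suffices. Otherwise let
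\[
R=\lfloor N/(9k)\rfloor,\qquad L=\big\lceil\sqrt{n/(Rk)}\,\big\rceil\le2\sqrt{n/(Rk)} .
\]
We construct two priors, indexed by $\theta\in\{0,1\}$, on the path law and the scheme of arm 1.

\emph{Matched parameters.} Let $\alpha=\cosh(1/k)-1$ and $\Phi_\theta=\{(2i+\theta)\pi/k:i=1,\ldots,k\}$. For $\phi\in\Phi_\theta$ and $l=1,\ldots,k$, define the following functions of $\phi$:
\[
x_l=1-\cos(\phi+2\pi l/k),\qquad p_l=\frac{x_l+\alpha}{x_l+2\alpha}\in[1/2,1],\qquad \mu_l^0=\frac{x_l}{p_l},\qquad \mu_l^1=\frac{\alpha}{p_l}.
\]
They satisfy
\begin{equation}\label{obs}
p_l\mu_l^0=x_l,\qquad p_l\mu_l^1=\alpha,\qquad(1-p_l)(\mu_l^0+\mu_l^1)=\alpha .
\end{equation}
The total $s=\sum_l(\mu_l^0+\mu_l^1)=k(1+2\alpha)\le2k$ does not depend on $\phi$ or $\theta$. The sum
\[
s_\theta=\sum_l\mu_l^1=k\alpha+\alpha^2\sum_{\phi'\in\Phi_\theta}\frac1{1+\alpha-\cos\phi'}
\]
depends only on $\theta$. The Chebyshev polynomial $T_k$ satisfies $T_k(z)-(-1)^\theta=2^{k-1}\prod_{\phi'\in\Phi_\theta}(z-\cos\phi')$. Taking logarithmic derivatives at $z=\cosh(1/k)$, and using $\alpha\ge1/(2k^2)$, gives
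\begin{equation}\label{sep}
s_0-s_1=\frac{2\alpha^2k}{\sinh(1)\sinh(1/k)}\ge\frac1{3k^2}.
\end{equation}

\emph{The path law.} Place $R$ consecutive blocks inside a window $(1-\zeta,1)$, where $\zeta$ is chosen below. Divide each block into $kL$ intervals called \emph{slots}, with a gap before, between and after them. Label the slots $(l,v)$, for $l\le k$ and $v\le L$, in lexicographic order. Under prior $\theta$, draw independent angles $\phi_{bv}$ uniformly from $\Phi_\theta$, one for each block $b$ and each $v$.

A path enters state 2 at a time $T$, which is the midpoint of a slot or gap. It has a mark $Y\in\{0,1\}$. It enters state 3 at time 1 if $Y=0$, and it remains in state 2 if $Y=1$. Its duration of response is therefore within $\zeta$ of $Y$. Let $u=1/\{Rs(2kL+3)\}$. For $y\in\{0,1\}$ and block $b$, the probability that $Y=y$ and $T$ lies in a given region is prescribed as follows:
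\[
\begin{array}{ll}
\text{the part of the block before slot }(l,v): & u\big[s\{(l-1)L+v\}+\sum_{l'<l}\mu^y_{l'}(\phi_{bv})\big],\\[3pt]
\text{slot }(l,v): & u\,\mu_l^y(\phi_{bv}),\\[3pt]
\text{the whole block}: & u\big\{s(kL+1)+\sum_l\mu_l^y\big\}.
\end{array}
\]
The last sum is $s_\theta$ or $s-s_\theta$, whichever angle is used. All partial sums of the $\mu_l^y$ lie in $[0,s]$, so every gap receives nonnegative mass. The total mass is one. The probability $P(Y=1)$ depends only on $\theta$, and by \eqref{sep} its two values differ by
\[
t=Ru(s_0-s_1)\ge\frac1{18k^4L}\ge\frac{c}{(\log n)^4}\sqrt{\frac Nn}.
\]
Take $\zeta=\min\{t/4,1/(8n)\}$.

\emph{The scheme.} With probability $1/2$, the patient has a single visit, uniform on $(0,1)$. Otherwise, draw $v$ uniformly. The patient is then seen at the block boundaries and at both ends of the slots $(1,v),\ldots,(k,v)$ of every block, until a state other than 1 is first found. If this happens at the right end of slot $(l,v)$ of block $b$, we say that the patient is \emph{caught} in $(b,v)$. Such a patient continues with probability $p_l(\phi_{bv})$. All other patients in this branch continue with probability one. A patient who continues has one final visit, uniform on $(1,2)$.

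For fixed $\xi$ there are at most $3\{R(2k+1)+2\}\le N$ possible records and at most $N$ visits. In the first branch take $2I\{X(U_1)=2\}$. In the second take twice the indicator of state 2 at the visit in $(1,2)$, divided by the probability of continuing, or zero if there is no such visit. This statistic lies in $[0,4]$ and is unbiased for $\Psi_w(x)$ for every illness--death path $x$. Thus $\omega_{1,w}(\epsilon)\le2\tau\epsilon$, as required.

\emph{Indistinguishability.} We may reveal the branch and $v$. For either value of $Y$, the regions before slot $(1,v)$, between slots $(l,v)$ and $(l+1,v)$, and after slot $(k,v)$ of a block have masses $usv$, $usL$ and $us(L+1-v)$. Hence the records of uncaught patients in the second branch have probabilities that depend on neither $\theta$ nor the angles. The same is true of the records in the first branch whose visit precedes the window, and of the probability $us/(2L)$ of being caught in a given $(b,v)$.

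Given that a patient is caught in $(b,v)$, the slot and the subsequent finding have probabilities $x_l/s$, $\alpha/s$ and $\alpha/s$, by \eqref{obs}. These are trigonometric polynomials of degree at most one in $\phi_{bv}$. A product of fewer than $k$ of them has the same average over $\Phi_0$ as over $\Phi_1$. Since the angles are independent, the two mixture laws of the sample agree on the event that every $(b,v)$ catches fewer than $k$ patients and no visit of the first branch falls in the window. The expected number caught in $(b,v)$ is $nus/L\le1/2$, and $RL\le n$. The event therefore fails with probability at most $RL2^{-k}+n\zeta\le1/4$.

Finally, let $Z$ be constant at a shattered point. In arm $-1$, use a single uniform visit and a fixed duration of response midway between the two values of $P(Y=1)$. The better treatment is then determined by $\theta$, and choosing the other one costs at least $t/2-\zeta\ge t/4$. Any rule errs with average probability at least $3/8$ under the two priors. Its maximum expected regret is thus at least $3t/32$. \qed

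\end{document}
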